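# Limits of Nested Dimension Reduction in the Space of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal geodesic analysis (PGA) and its linear and recursive variants approximate $n\times n$ positive definite matrices by nested submanifolds geodesic at the intrinsic mean. This paper bounds the worst-case performance of every method of this kind. In the affine-invariant metric, the sum of squared residuals in each dimension is compared with the least value attainable in that dimension. For data within distance $r$ of the mean, linear PGA loses at most the factor $\kappa=(\cosh\sqrt2 r-1)/r^2$. We construct data on which every such nested method loses more than $\kappa/4$ when $n\ge4$, and more than $3\kappa/16$ when $n=3$. For fixed $n\ge4$ the constant $1/4$ is sharp as $r\to\infty$. For $n=2$ the unavoidable loss has order $\sqrt\kappa$. As $r\to0$ it is $1+\Theta(r^2)$ for all $n\ge2$. Exact and recursive PGA have infinite worst-case loss at every scale.

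**Keywords.** dimension reduction, principal geodesic analysis, nested submanifolds, data scaling, lower bounds

## 1. Introduction

A single ordered list of principal components gives the best linear approximation of a data set in every dimension at once. In this paper we ask how much of this property can be kept on $P(n)$, the space of $n\times n$ positive definite matrices.

Lazar [8] compares three procedures on $P(n)$: *principal geodesic analysis* (PGA) [6, 13], its *linear* approximation (LPGA), and a *recursive* version (RPGA). Each returns an ordered list of tangent directions at the mean, and each is judged by the sum of squared residuals (SSR) to the exponentiated spans of those directions. The expansions in [8, 9] describe the curvature correction that LPGA omits, and LPGA has the largest mean SSR in the simulations of [8]. It is natural to hope that a better choice of directions would be nearly optimal in all dimensions.

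We show that no such choice exists. For $n\ge3$, no ordered list of directions improves the worst-case guarantee of LPGA by more than a constant factor, although that guarantee deteriorates exponentially with the scale of the data. The obstruction does not depend on computing power.

Optimal subspaces are known to lose their nesting outside ordinary PCA. This was noted for weighted low-rank approximation in [14]. It motivates backward methods [4], optimization over flags [11, 15], and modified costs in constant curvature [16]. We know of no earlier quantitative lower bound on $P(n)$. Our criterion is borrowed from incremental median problems, where nesting costs only a constant factor [3, 10]. The upper bound $\kappa$ for LPGA follows at once from a known comparison of metrics, given in sharp form in [12].

In section 2 we define the price of nesting and state the results. In section 3 we collect the geometry we need, and in section 4 we find the worst case of LPGA. In section 5 we construct the examples. In section 6 we formulate backward procedures that give the upper bounds.

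## 2. Nested dimension reduction

Identify $\mathrm T_{\mathrm I}P(n)$ with the space $\mathcal S$ of symmetric matrices, of dimension $M=n(n+1)/2$. Put $\langle a,b\rangle=tr(ab)$ and let $|\cdot|$ be the Frobenius norm. The affine-invariant distance is $\mathrm d(p,p')=|\mathrm{Log}(p^{-1/2}p'p^{-1/2})|$. For $a,b\in\mathcal S$ and a subspace $V\subset\mathcal S$, write

$$\mathrm d[a,b]=\mathrm d(\mathrm{Exp}\,a,\mathrm{Exp}\,b),\qquad \mathrm d[a,V]=\min_{w\in V}\mathrm d[a,w].$$

Let $D=\{\mathrm{Exp}\,q_i\}_i$ be a finite data set, with repetitions allowed. After an isometry its intrinsic mean is $\mathrm I$, which is equivalent to $\sum q_i=0$. We say that $D$ has *scale at most $r$* if all $|q_i|\le r$. The SSR of $V$ and its optimal value in dimension $k$ are

$$F(V)=\sum_i\mathrm d[q_i,V]^2,\qquad F_k=\min_{\dim V=k}F(V).$$

A *flag* is a chain $V_1\subset\dots\subset V_M=\mathcal S$ with $\dim V_k=k$. Any list of directions $v_1,v_2,\dots$ gives a flag with $v_1,\dots,v_k\in V_k$, after deleting dependent vectors and completing the list. So lower bounds for flags apply to all the procedures above.

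The *loss* of a flag is the least $C\in[1,\infty]$ such that

$$F(V_k)\le C\,F_k\qquad\text{for all }k.\tag{1}$$

The loss is infinite if no finite $C$ works. The *price* of $D$ is the infimum of the loss over all flags. Let $\rho_n(r)$ be the supremum of the price over data sets in $P(n)$ of scale at most $r$. In a linear space the price is always 1. Throughout,

$$K=K(r)=\frac{\sinh(r/\sqrt2)}{r/\sqrt2},\qquad \kappa=\kappa(r)=K^2=\frac{\cosh\sqrt2r-1}{r^2}.$$

**Theorem 1.** *For every $r>0$:*

(a) $\rho_n(r)\ge\dfrac{(\kappa+1)^2}{4\kappa}$ *for $n\ge4$. Data sets of eight matrices suffice.*

(b) $\rho_3(r)\ge\dfrac{(3\kappa+1)(\kappa+3)}{16\kappa}$. *Data sets of six matrices suffice.*

(c) $\rho_2(r)\ge\dfrac{(K+1)^2}{4K}$.

(d) $\rho_n(r)\ge1+\dfrac{r^2}{96(4+r^2)}$ *for $n\ge2$.*

**Theorem 2.** *Let $n\ge2$.*

(a) *The supremum of the loss of LPGA over data of scale at most $r$ equals $\kappa$. In particular $\rho_n(r)\le\kappa$.*

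(b) *For fixed $n$, $\limsup_{r\to\infty}\rho_n(r)/\kappa(r)\le1/4$.*

(c) $\rho_2(r)\le(\sqrt K+4)^2$ *for every $r>0$.*

**Corollary 3.** *For fixed $n\ge4$,*

$$\rho_n(r)\sim\frac{e^{\sqrt2r}}{8r^2}\qquad(r\to\infty).$$

*For all $n\ge3$ and $r>0$,*

$$\frac{\kappa-1}{90}\le\rho_n(r)-1\le\kappa-1.$$

*Proof.* The first claim combines Theorems 1(a) and 2(b). For the second, note that $1.178<\kappa(1)<1.18$ and that $(\kappa-1)/r^2$ is increasing. If $r\le1$, Theorem 1(d) gives $\rho_n-1\ge r^2/480\ge(\kappa-1)/90$. If $r\ge1$, parts (a) and (b) give $\rho_n-1\ge3(\kappa-1)^2/(16\kappa)\ge(\kappa-1)/90$. ∎

The other two procedures of [8] have no finite guarantee.

**Proposition 4.** *For every $n\ge2$ and $r>0$ there is a data set of scale at most $r$ on which every flag with $F(V_1)=F_1$ has infinite loss. This applies to PGA in its residual formulation and to RPGA.*

## 3. Background on $P(n)$

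For $y\in\mathcal S$ with eigenvalues $\mu_1\ge\dots\ge\mu_n$, the operator $\mathrm{ad}_yh=[y,h]$ on $n\times n$ matrices is self-adjoint, with eigenvalues $\mu_a-\mu_b$. Hence

$$|[y,h]|\le\sqrt2\,|y||h|.\tag{2}$$

By the formula for the derivative of the exponential [1, Ch. 6], the metric in the chart $\mathrm{Log}$ is

$$\|h\|_y=|\phi(\mathrm{ad}_y)h|,\qquad\phi(t)=\int_{-1/2}^{1/2}e^{st}\,ds=\frac{\sinh(t/2)}{t/2}.\tag{3}$$

In an orthonormal eigenbasis of $y$, the operator $\phi(\mathrm{ad}_y)$ multiplies the $(a,b)$ entry by $\phi(\mu_a-\mu_b)$. Since $\phi\ge1$ and $K=\phi(\sqrt2r)$,

$$|a-b|\le\mathrm d[a,b]\quad\text{always},\qquad \mathrm d[a,b]\le K|a-b|\quad\text{if }|a|,|b|\le r.\tag{4}$$

As for any smooth metric, if $a_\delta\to a$ and $b_\delta\to b$ as $\delta\downarrow0$, then

$$\mathrm d[x+\delta a_\delta,\,x+\delta b_\delta]/\delta\to\|a-b\|_x.\tag{5}$$

Because the curvature is non-positive, balls are convex and projection to a geodesic is nonexpansive [2, Ch. II.2]. Suppose $w\in V$ attains $\mathrm d[q,V]$. Then $\mathrm{Exp}\,w$ is also the projection of $\mathrm{Exp}\,q$ to the geodesic $\mathrm{Exp}(\mathbb Rw)$, so

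$$|w|\le|q|,\qquad\mathrm d[q,V]\le\mathrm d[q,0]=|q|.\tag{6}$$

Thus $F(V)$ is jointly continuous in $V$ and the data, and $F_k$ is attained. We never need nearest points to be unique.

Let $\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and put

$$e_0=I_2/\sqrt2,\qquad e_1=\sigma_z/\sqrt2,\qquad e_2=\sigma_x/\sqrt2.$$

Small matrices are padded with zeros when $n$ is larger. The operator $\phi(\mathrm{ad}_{re_1})$ fixes $e_0$ and $e_1$ and multiplies $e_2$ by $K$.

## 4. Linear principal geodesic analysis

Let $P_V$ be the orthogonal projection onto $V$ and set $E(V)=\sum|q_i-P_Vq_i|^2$. By (4),

$$E(V)\le F(V)\le\kappa E(V).\tag{7}$$

The LPGA flag minimizes $E$ in each dimension. So $F(V_k)\le\kappa E(V_k)\le\kappa F_k$.

To see that $\kappa$ cannot be lowered, fix $s<r$. Take as logarithms the four points $\pm se_1\pm\delta e_2$ and two copies of each of $\pm\delta(1+\delta)e_0$. For small $\delta$, LPGA selects $V_2=\mathrm{span}(e_1,e_0)$, and (4) and (5) give $F(V_2)=(4+o(1))\delta^2\kappa(s)$. The plane $\mathrm{span}(e_1,e_2)$ shows that $F_2\le4\delta^2(1+\delta)^2$. Letting $\delta\to0$ and then $s\to r$ proves Theorem 2(a).

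## 5. Lower bounds

The idea of the first three examples is as follows. If the logarithms of the data span a subspace $T$, a flag of finite loss must pass through $T$. But a subspace of lower dimension can fit much better by leaving $T$, since it can then turn the residuals away from the directions that (3) magnifies.

### 5.1. Expansion in the size of the residuals

We keep the scale fixed and let the residuals tend to zero. The limit is a curvature-weighted least squares problem of the kind used in [5].

**Lemma 5.** *Let $x_1,\dots,x_N$ span a $k$-dimensional subspace $W\subset\mathcal S$, with $|x_i|<r$ and $\mathrm{ad}_{x_i}^2W\subset W$. Let $U\subset W^\perp$ be a subspace and $y_1,\dots,y_N\in U$. For linear $B:W\to W^\perp$ put*

$$Q(B)=\sum_i\|y_i-Bx_i\|_{x_i}^2,\qquad Q_U=\min_{B(W)\subset U}Q(B).$$

*For the data $D_\delta=\{\mathrm{Exp}(\pm(x_i+\delta y_i))\}_i$ and every $B$,*

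$$\limsup_{\delta\downarrow0}\frac{F_k}{2\delta^2}\le Q(B),\qquad\liminf_{\delta\downarrow0}\ \min_{\substack{V\subset W\oplus U\\ \dim V=k}}\frac{F(V)}{2\delta^2}\ge Q_U.\tag{8}$$

*Consequently $\rho_n(r)\ge Q_U/Q(B)$ whenever $Q(B)>0$.*

*Proof.* For small $\delta$ the data have mean $\mathrm I$ and scale at most $r$. Inversion is an isometry preserving $\mathrm{Exp}\,V$, so the two signs contribute equally to $F(V)$.

The graph of $\delta B$ has dimension $k$ and contains $x_i+\delta Bx_i$. So (5) gives the first inequality.

For the second, let $V_\delta$ attain the minimum, and let $w_i\in V_\delta$ attain $\mathrm d[x_i+\delta y_i,V_\delta]$. Since $F(V_\delta)\le F(W)=O(\delta^2)$, (4) gives $w_i=x_i+O(\delta)$. The vectors $P_Ww_i$ therefore span $W$, and $V_\delta$ is the graph of a linear map $B_\delta:W\to U$ with $B_\delta=O(\delta)$.

Pass to a sequence that realizes the lower limit and along which $B_\delta/\delta\to B'$ and $(P_Ww_i-x_i)/\delta\to a_i\in W$. By (5),

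$$\mathrm d[x_i+\delta y_i,w_i]/\delta\to\|y_i-B'x_i-a_i\|_{x_i}\ge\|y_i-B'x_i\|_{x_i}.$$

The inequality holds because $\phi(\mathrm{ad}_{x_i})^2$ preserves $W$, so that $W$ and $W^\perp$ are also orthogonal in the metric at $x_i$. This proves (8).

Finally, the logarithms of the data span a subspace $T\subset W\oplus U$ of some dimension $\ell\ge k$, and $F_\ell=0$. A flag of finite loss has $V_\ell=T$, so $V_k\subset W\oplus U$. Now apply (8). ∎

Below we compute with $\max|x_i|=r$. To meet the strict inequality in the lemma, use the same example at a smaller scale and let that scale increase to $r$.

In the next two examples $\sum x_i=0$ is the only linear relation among the $x_i$, up to a multiple. Also $U=\mathbb Ru$, every $y_i$ equals $u$, and $\|u\|_{x_i}$ does not depend on $i$. A map into $U$ then has $Bx_i=b_iu$ with $\sum b_i=0$. Since $\sum(1-b_i)^2\ge N$,

$$Q_U=N\|u\|_{x_1}^2.\tag{9}$$

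On the other hand, if $\nu_i\in W^\perp$ and $\sum\nu_i=0$, then $Bx_i=\beta\nu_i$ defines a linear map for each real $\beta$.

### 5.2. Matrices of order at least four

For $j=0,1,2,3$, let $R_j$ be the orthogonal projection of $\mathbb R^2$ onto the line at angle $j\pi/4$, and let $R_j'=I_2-R_j$. Put

$$x_j=(-1)^j\frac r{\sqrt2}\,\sigma_z\otimes R_j,\qquad u=\sigma_x\otimes I_2,\qquad\nu_j=\sigma_x\otimes(R_j-R_j').$$

The $x_j$ have norm $r$ and span the three-dimensional space $W=\{\sigma_z\otimes S:S=S^\top\}$. From $R_0+R_2=R_1+R_3=I_2$ we get $\sum x_j=\sum\nu_j=0$. Both $u$ and $\nu_j$ are orthogonal to $W$. The identity

$$[\sigma_z\otimes R,[\sigma_z\otimes R,\sigma_z\otimes S]]=\sigma_z\otimes[R,[R,S]]$$

gives the invariance of $W$.

The operator $\phi(\mathrm{ad}_{x_j})$ multiplies $\sigma_x\otimes R_j$ by $K$ and fixes $\sigma_x\otimes R_j'$. These two matrices are orthogonal and have squared norm 2. Thus

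$$\|u-\beta\nu_j\|_{x_j}^2=2\kappa(1-\beta)^2+2(1+\beta)^2.$$

This equals $2(\kappa+1)$ at $\beta=0$ and $8\kappa/(\kappa+1)$ at $\beta=(\kappa-1)/(\kappa+1)$. Lemma 5 and (9) prove Theorem 1(a). The resulting ratio is the classical Kantorovich constant [7, §7.4].

### 5.3. Matrices of order three

Let $c=(0,0,1)^\top$. For $j=0,1,2$, let $a_j$ and $b_j$ be the unit vectors in the plane $c^\perp$ at angles $2\pi j/3$ and $2\pi j/3+\pi/2$. Put

$$x_j=\frac r{\sqrt2}(a_jc^\top+ca_j^\top),\qquad u=\mathrm{diag}(1,1,-2),\qquad\nu_j=a_ja_j^\top-b_jb_j^\top.$$

Again $|x_j|=r$ and $\sum x_j=\sum\nu_j=0$. The span $W$ of the $x_j$ is the two-dimensional space of symmetric matrices that anticommute with $\mathrm{diag}(1,1,-1)$. It is invariant under $\mathrm{ad}_{x_j}^2$ and orthogonal to $u$ and $\nu_j$.

The operator $\phi(\mathrm{ad}_{x_j})$ multiplies the unit vector $(a_ja_j^\top-cc^\top)/\sqrt2$ by $K$. It fixes $a_ja_j^\top+cc^\top$ and $b_jb_j^\top$. Since

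$$u-\beta\nu_j=(1-\beta)a_ja_j^\top+(1+\beta)b_jb_j^\top-2cc^\top,$$

we obtain

$$\|u-\beta\nu_j\|_{x_j}^2=6+2\beta^2+\tfrac12(\kappa-1)(3-\beta)^2.$$

This equals $3(3\kappa+1)/2$ at $\beta=0$ and $24\kappa/(\kappa+3)$ at $\beta=3(\kappa-1)/(\kappa+3)$. Lemma 5 and (9) prove Theorem 1(b).

### 5.4. First principal geodesic direction

Let $\omega=K^{-1/2}$, $W=\mathbb Re_1$ and $U=\mathbb R(e_0+\omega e_2)$. Take one pair $(x_i,y_i)=(re_1,0)$. Take also $m>K$ copies of the pair $(se_1,\,s(e_0+\omega e_2))$, where $s=r\sqrt{K/m}$. If $Be_1=\alpha e_0+\beta e_2$, then

$$Q(B)/r^2=\alpha^2+\kappa\beta^2+K\left((1-\alpha)^2+\kappa(s)(\omega-\beta)^2\right).$$

Maps into $U$ have $\beta=\omega\alpha$. As $\kappa(s)\ge1$,

$$Q_U/r^2\ge\min_\alpha\,(K+1)\left(\alpha^2+(1-\alpha)^2\right)=(K+1)/2.$$

For $\alpha=K/(K+1)$ and $\beta=\omega/(K+1)$, we have $Q(B)/r^2\to2K/(K+1)$ as $m\to\infty$. This proves Theorem 1(c).

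The example works in every $P(n)$ with $n\ge2$, and $Q_U>Q(B)$ for large $m$. By (8), when $\delta$ is small no line in the plane $W\oplus U$ attains $F_1$. The logarithms of the data span this plane. So $F(V_1)=F_1$ forces $F(V_2)>0=F_2$, which proves Proposition 4.

*Remark.* These examples do not depend on an exact fit. Among centered data sets of a given size, those of price at most $C$ form a closed set, by (1), continuity of $F$ and compactness of the set of flags. So we may repeat all points equally often and then perturb them, keeping the signs paired. This gives the same lower bounds for $\rho_n(r)$ with data that have $F_k>0$ for all $k<M$.

### 5.5. Small scales

The preceding bounds are only $1+\Theta(r^4)$ as $r\to0$. To reach order $r^2$, we turn the fourth-order curvature term of [8, §7.3] into an inequality.

**Lemma 6.** *If $|q|\le r$, then for every subspace $V$,*

$$\mathrm d[q,V]^2\ge|q-P_Vq|^2+\frac{|[q,P_Vq]|^2}{12+3r^2}.$$

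*Proof.* Let $w$ attain $d=\mathrm d[q,V]\le r$. Let $y:[0,1]\to\mathcal S$ be the logarithm of the constant-speed geodesic from $\mathrm{Exp}\,q$ to $\mathrm{Exp}\,w$. Write $y(t)=q+t(w-q)+\psi(t)$, so that $\psi(0)=\psi(1)=0$. Put $X=\|\psi'\|_{L^2}$ and $Y=\|[y,y']\|_{L^2}$. Since $\phi(t)^2\ge1+t^2/12$,

$$d^2\ge|q-w|^2+X^2+Y^2/12.$$

Integration by parts gives

$$\int_0^1[y,y']\,dt=[q,w]+\int_0^1[\psi,\,y'+w-q]\,dt.$$

We have $|y'|\le d$ and $|w-q|\le d$, and Wirtinger's inequality gives $\|\psi\|_{L^2}\le X/\pi$. By (2), $|[q,w]|\le Y+(2\sqrt2/\pi)dX\le Y+rX$. The Cauchy–Schwarz inequality now yields

$$d^2\ge|q-w|^2+\frac{|[q,w]|^2}{12+r^2}=|q-P_Vq|^2+|w-P_Vq|^2+\frac{|[q,w]|^2}{12+r^2}.$$

Finally $|[q,P_Vq]|\le|[q,w]|+\sqrt2r|w-P_Vq|$. A second use of Cauchy–Schwarz finishes the proof. ∎

Let $H=\mathrm{span}(e_1,e_2)$ and $z_j=\cos(j\pi/4)e_1+\sin(j\pi/4)e_2$. Take as logarithms $rz_0,\dots,rz_7$ and two copies of each of $\pm re_0$. The subspaces $\mathbb Re_0$ and $H$ show that $F_1\le8r^2$ and $F_2\le4r^2$.

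Let $\Pi$ be the orthogonal projection onto $\mathbb Re_0\oplus H$. For $\dim V=k$ put $\lambda(V)=k-tr(\Pi P_V)\ge0$. The scatter operator of the data is $4r^2\Pi$, so $E(V)=4r^2(3-k+\lambda(V))$.

Let $s_1(V)\ge s_2(V)$ be the eigenvalues of the compression of $P_V$ to $H$, and let $\theta_j$ be the angle from its first eigenvector to $z_j$. Keeping only the upper left $2\times2$ block of each commutator, and using $|[e_1,e_2]|^2=2$, we get

$$\sum_j|[z_j,P_Vz_j]|^2\ge2(s_1-s_2)^2\sum_j\cos^2\theta_j\sin^2\theta_j=2(s_1-s_2)^2.$$

For a flag put $a=s_1(V_1)$, $b=s_1(V_2)-s_2(V_2)$ and $\lambda=\lambda(V_2)$. Also put $\tau=r^2/(12+3r^2)$. As $s_2(V_1)=0$, Lemma 6 gives

$$F(V_1)/F_1\ge1+\tau a^2/4,\qquad F(V_2)/F_2\ge1+\lambda+\tau b^2/2.$$

The two compressions differ by an operator of rank at most one, so $s_2(V_2)\le a$. Also $s_1(V_2)+s_2(V_2)=2-\lambda-\langle e_0,P_{V_2}e_0\rangle\ge1-\lambda$. Hence

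$$2a+b+\lambda\ge1.$$

A loss of at most $1+\tau/32$ would give $2a\le1/\sqrt2$, $b\le1/4$ and $\lambda\le1/96$. These bounds sum to less than 1, a contradiction. This proves Theorem 1(d).

## 6. Backward principal geodesic analysis

We now build flags from the top down, by projecting optimal subspaces into those already chosen. Projecting only at dimensions where the optimal cost drops sharply follows the treatment of incremental medians in [3]. The additional fact we need is that, at large scale, each data point has at most one direction that is magnified by a factor comparable to $K$.

### 6.1. The magnified direction

Put

$$K'=\phi(\sqrt{3/2}\,r),\qquad\sigma=\sqrt{r/K},\qquad\gamma=K'/K+2\sigma.$$

Then $\gamma\to0$ as $r\to\infty$. In this subsection and the next, $r$ is large enough that $\gamma\le1$.

**Lemma 7.** *For each $q$ with $|q|\le r$ there is $g\in\mathcal S$ with $|g|\le1$ such that:*

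(i) $\mathrm d[q,q+h]\le K(|\langle g,h\rangle|+\gamma|h|)$ *for all $h\in\mathcal S$;*

(ii) $|\langle g,w-q\rangle|\le\gamma\,\mathrm d[q,w]$ *whenever $|w|\le r$ and $\mathrm d[q,w]\le\sigma$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $q$. Let $f\in\mathcal S$ be the unit eigenvector of $\phi(\mathrm{ad}_q)$ belonging to the entry $(1,n)$, and set $g=\phi(\mu_1-\mu_n)f/K$. For $n\ge3$,

$$2(\mu_1-\mu_{n-1})\le2\mu_1-\mu_{n-1}-\mu_n\le\sqrt6\,r,$$

and the same bound holds for $2(\mu_2-\mu_n)$. So all other eigenvalues of $\phi(\mathrm{ad}_q)$ on $\mathcal S$ are at most $K'$. This is trivially true for $n=2$ as well. Thus

$$K|\langle g,h\rangle|\le\|h\|_q\le K|\langle g,h\rangle|+K'|h|.\tag{10}$$

If $|y|,|\tilde y|\le R$, then (2), (3) and Duhamel's formula give

$$\|\phi(\mathrm{ad}_y)-\phi(\mathrm{ad}_{\tilde y})\|\le\sqrt2|y-\tilde y|\int_{-1/2}^{1/2}|s|e^{\sqrt2R|s|}ds\le\sqrt2\,\phi(\sqrt2R)\,|y-\tilde y|.\tag{11}$$

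For (i), first let $|h|\le\sigma$. Apply (11) with $R=r+1$, noting that $\sqrt2\,\phi(\sqrt2R)\le\sqrt2e^{1/\sqrt2}K\le4K$. The segment from $q$ to $q+h$ then has length at most $\|h\|_q+2K|h|^2$, and (10) gives the claim. If $|h|>\sigma$, the path through $0$ gives

$$\mathrm d[q,q+h]\le2r+|h|\le(2K\sigma+1)|h|\le K\gamma|h|.$$

For (ii), put $d=\mathrm d[q,w]$. The logarithm of the geodesic between the two points stays in the ball of radius $r$ and has Euclidean length at most $d$. By (11), $\|w-q\|_q\le d+\sqrt2Kd^2\le K\gamma d$. Now use (10). ∎

**Lemma 8.** *For any orthogonal projection $P$ of $\mathcal S$, any subspace $W$, and $|q|\le r$,*

$$\mathrm d[q,PW]\le K\left((\tfrac12+2\gamma)\,\mathrm d[q,W]+(1+\gamma)|q-Pq|\right).$$

*Proof.* Let $w$ attain $d=\mathrm d[q,W]$. If $d>\sigma$, then (6) gives $\mathrm d[q,PW]\le r\le K\sigma d\le K\gamma d$.

Otherwise put $z=w-q$, so that $|z|\le d$. Since $2P-1$ is an isometry, Lemma 7(ii) gives

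$$|\langle g,Pz\rangle|\le\tfrac12|\langle g,(2P-1)z\rangle|+\tfrac12|\langle g,z\rangle|\le\tfrac12(1+\gamma)d.$$

Apply Lemma 7(i) to $h=Pw-q=Pz-(q-Pq)$. ∎

### 6.2. Construction of the flag

Fix $n$. Put $\eta=\gamma^{1/(3M)}$, and take $r$ so large that $\eta\le1/2$. Let $W_k$ attain $F_k$, with $W_0=\{0\}$. Call $k$ a *break* if $k=0$ or $F_k\le\eta F_{k-1}$. Since $F_M=0$, the dimension $M$ is a break. If $k<\ell$ are consecutive breaks, then

$$F_\ell\le\eta F_j\quad\text{and}\quad F_k\le\eta^{-M}F_j\qquad\text{for }k\le j<\ell.\tag{12}$$

**Backward PGA.** Set $\ell=M$ and $V_M=\mathcal S$.

I. Let $k$ be the largest break below $\ell$. Choose a $k$-dimensional $V_k\subset V_\ell$ containing $P_{V_\ell}W_k$.

II. If $\ell\ge k+2$, choose a nonzero $z\in V_\ell\cap V_k^\perp$ that minimizes $F(V_k+\mathbb Rz)$. Put $V_{k+1}=V_k+\mathbb Rz$, and fill in the chain up to $V_\ell$ arbitrarily.

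III. If $k>0$, set $\ell=k$ and return to I.

*Dimensions that are breaks.* The Pythagorean theorem and (7) give

$$E(V_k)\le E(V_\ell)+E(W_k)\le E(V_\ell)+F_k.$$

By (12) and downward induction, $E(V_k)\le2F_k$ at every break. In particular $E(V_\ell)\le2\eta F_k$. Lemma 8 and Minkowski's inequality then give

$$F(V_k)\le\kappa\left(\tfrac12+2\gamma+(1+\gamma)\sqrt{2\eta}\right)^2F_k.\tag{13}$$

*The remaining dimensions.* We bound the minimum in step II by an average. Let $z$ be a standard Gaussian vector in $Z=V_\ell\cap V_k^\perp$, and put $\theta=\gamma^{2/3}$. Fix a data point $q$, with $g$ as in Lemma 7. Write $q=a+b+c$ with $a\in V_k$, $b\in Z$ and $c\perp V_\ell$, and put $s=|b+c|$.

The event $|\langle g,z\rangle|<\theta|P_Zg|$ has probability at most $\theta$. On this event we use $\mathrm d[q,a]^2\le\kappa s^2$.

Outside this event there is $t$ with $t\langle g,z\rangle=\langle g,b\rangle$ and $|t|\le s/\theta$. (Take $t=0$ if $P_Zg=0$.) The vector $h=a+tz-q$ satisfies $\langle g,h\rangle=-\langle g,c\rangle$ and $|h|\le s(1+|z|/\theta)$. By Lemma 7(i),

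$$\mathrm d[q,a+tz]^2\le\kappa\left(2|c|^2+4\gamma^2s^2(1+|z|^2/\theta^2)\right).$$

The mean of $|z|^2$ is at most $M$, and $M\ge3$. Summing over the data and averaging over $z$ gives

$$F(V_{k+1})\le\kappa\left(2E(V_\ell)+6M\gamma^{2/3}E(V_k)\right).$$

For $k<j<\ell$ we have $F(V_j)\le F(V_{k+1})$. Using $E(V_\ell)\le2F_\ell$, $E(V_k)\le2F_k$ and (12),

$$F(V_j)\le\kappa\left(4\eta+12M\gamma^{1/3}\right)F_j.\tag{14}$$

The coefficients in (13) and (14) do not depend on the data. As $r\to\infty$ they are $(\tfrac14+o(1))\kappa$ and $o(\kappa)$, respectively. This proves Theorem 2(b).

### 6.3. Matrices of order two

Here an oblique projection does better. Write points of $\mathcal S$ as $\tau e_0+y$ with $y\in H$. Then

$$\mathrm d[\tau e_0+y,\tau'e_0+y']^2=(\tau-\tau')^2+\mathrm d[y,y']^2.$$

**Lemma 9.** *Let $n=2$ and $L=1+\sqrt K$. Every plane $T\subset\mathcal S$ is the image of a linear projection $\Pi$ with $\mathrm d[\Pi q,\Pi q']\le L\,\mathrm d[q,q']$ for all $|q|,|q'|\le r$.*

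*Proof.* Suppose $T=\{\langle a,y\rangle e_0+y:y\in H\}$ with $a\in H$ and $|a|\le\sqrt K$. Put $\Pi(\tau e_0+y)=\langle a,y\rangle e_0+y$. By (4) its Lipschitz constant is at most $\sqrt{1+K}\le L$.

Otherwise there are an orthonormal basis $b_1,b_2$ of $H$ and $0\le\alpha\le K^{-1/2}$ such that $T=\{\tau e_0+\xi b_1+\alpha\tau b_2\}$. Let $\Pi$ keep the coordinates $\tau$ and $\xi$. The segment from $\Pi q$ to $\Pi q'$ has $\tau^2+\xi^2\le r^2$, so its traceless part $y$ has $|y|\le r$. Let $h$ be its velocity, and put $\Delta=|(\dot\tau,\dot\xi)|\le\mathrm d[q,q']$.

At a point with $y\ne0$, the metric magnifies only the unit direction $f\in H$ orthogonal to $y$, by the factor $\phi(\sqrt2|y|)$. We have

$$|\langle h,f\rangle|=\frac{\alpha|\xi\dot\tau-\tau\dot\xi|}{|y|}\le\frac{\alpha r\Delta}{|y|},\qquad\phi(\sqrt2|y|)-1\le\frac{(K-1)|y|}r,$$

the latter by convexity of $\phi$. The speed is therefore at most $|h|+(K-1)\alpha\Delta\le(1+K\alpha)\Delta\le L\Delta$. At $y=0$ the speed is $|h|$, and the same bound holds. ∎

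If $F_1\le KF_2$, any flag that begins with an optimal line has loss at most $K$.

Otherwise let $V_2$ be an optimal plane, with $\Pi$ as in Lemma 9. Let $V_1\subset V_2$ be a line containing $\Pi W_1$, where $W_1$ is an optimal line. Let $t_i\in V_2$ and $w_i\in W_1$ be nearest points for $q_i$. By (6) they have norm at most $r$, so

$$\mathrm d[q_i,\Pi w_i]\le\mathrm d[q_i,t_i]+L\,\mathrm d[t_i,w_i]\le(1+L)\,\mathrm d[q_i,t_i]+L\,\mathrm d[q_i,w_i].$$

Hence

$$\sqrt{F(V_1)}\le(1+L)\sqrt{F_2}+L\sqrt{F_1}\le(\sqrt K+4)\sqrt{F_1}.$$

This proves Theorem 2(c).

## 7. Conclusion and outlook

We have determined, up to absolute constants, the worst-case cost of describing positive definite matrices by one ordered list of directions at their mean. For $n\ge4$, no choice of directions improves the guarantee of LPGA by more than a factor of 4 at any scale. For fixed $n\ge4$, backward PGA gains exactly that factor as the scale grows. For $n=3$, the case of diffusion tensors, the possible gain is at most $16/3$.

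These are worst-case statements, so they do not conflict with the good performance of PGA and RPGA on the simulated data of [8]. Backward PGA uses an optimal subspace in each dimension, and we make no claim about its running time.

Two sets of constants remain open. For $n=3$, the limit points of $\rho_3(r)/\kappa(r)$ as $r\to\infty$ lie in $[3/16,1/4]$, and we have not located them further. The best constants for $n=2$, and in the term of order $r^2$ at small scales, are also undetermined.
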